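# Sharp Complexity of Regularization Paths in Continuous DAG Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact path following for continuous DAG learning pays for every transition point it meets. For NOTEARS and DAGMA on $d$ nodes, Li, Wang and Gan (2026) bound the number of these points by about $d!\,3^d/4$. For GOLEM, their bound assumes bounded branches and has no explicit rate. We determine the worst case for all three objectives. For NOTEARS and DAGMA, the stationary set has $\Theta((d-1)!\,3^d)$ transition points, and a tracked path has $\Theta(3^d)$ segments, even when warm restarts are allowed. Both upper bounds follow from a new property of the Lasso: the $d$ nodewise regressions of one data matrix have only $O(3^d)$ kinks in total, the same order as one worst-case regression. For GOLEM, the transition set has $2^{\Theta(d^2)}$ connected components in the worst case. The upper bound holds for all data and all regularization levels, with no boundedness assumption.

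## 1 Introduction

**Continuous DAG Learning.** NOTEARS [Zheng et al., 2018], GOLEM [Ng et al., 2020] and DAGMA [Bello et al., 2022] estimate a directed acyclic graph (DAG) from $n$ samples of $d$ variables by optimizing an $\ell_1$-penalized score over real matrices. Li, Wang and Gan [2026] describe how the stationary points of these problems move with the penalty level. Their algorithm, `DAG-flow`, follows a smooth branch up to a transition point, updates or restarts there, and continues.

**Path Complexity.** The global guarantee for this procedure is their Theorem 6.1. For NOTEARS and DAGMA with generic data, it bounds the number of transition points by a quantity equal to
$$
1-d!+\frac{d!}{4}\sum_{k=2}^{k^*}2^k\binom dk,\qquad k^*=\min\{d,n+1\}. \tag{1}
$$
This is also their only bound on the length of a run. For GOLEM, the theorem assumes $\|W\|_F\le M$ and bounds the count by the cardinalities of certain transcendental solution sets, which it does not estimate. No lower bounds are given.

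**Technical Challenges.** Once a topological order is fixed, NOTEARS splits into Lasso problems, and (1) charges each of them its own worst case. That worst case is attained [Mairal and Yu, 2012]. For $n\ge d$, an improvement must therefore show that regressions sharing one Gram matrix cannot all have long paths, however ill-conditioned that matrix is. For GOLEM, the obstacle is the matrix exponential. It oscillates when the spectrum is complex, so finiteness theorems for real exponentials do not apply directly.

**Our Contributions.** We obtain the following worst-case orders for $n\ge d$. The upper bounds hold for every $n$, and each lower bound holds on a nonempty open set of data matrices.

| Quantity | Li et al. [2026] | This paper |
|---|---|---|
| NOTEARS/DAGMA transition points | $O(d!\,3^d)$ | $\Theta((d-1)!\,3^d)$ |
| NOTEARS/DAGMA segments in one sweep | $O(d!\,3^d)$ | $\Theta(3^d)$ |
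| GOLEM transition set | no rate; generic data, $\lVert W\rVert_F\le M$ | $2^{\Theta(d^2)}$ components; all data, no norm bound |

The main new tool is Theorem 3.1, a joint bound on the sign patterns of all nodewise regressions.

### 1.1 Related Work

**Complexity of a single path.** Mairal and Yu [2012] prove that a Lasso path with $p$ predictors has exactly $(3^p+1)/2$ segments in the worst case. We use their example, and their observation that opposite sign patterns exclude each other. Smoothed bounds are due to Li and Singer [2018] and Sharma [2026], and Hobson et al. [2026] give an exponential termination bound for the constrained Lasso. These results concern one convex problem. Applied separately to the $d$ nodewise regressions of Meinshausen and Bühlmann [2006], the Mairal–Yu bound gives $O(d\,3^d)$. We know of no earlier bound that uses their coupling.

**Stationary points in DAG learning.** Wei et al. [2020] and Deng et al. [2023] relate the optimality conditions of NOTEARS to regressions with excluded edges or a fixed order. We take the reduction of transition counting to nodewise Lasso paths from Li et al. [2026]. Our GOLEM upper bound applies the Pfaffian theory of Khovanskii [1991], which Karpinski and Macintyre [1997] used for related counting problems in learning theory.

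## 2 Preliminaries

**DAG Models.** Let $X\in\mathbb R^{n\times d}$ with $d\ge2$, and put $G=X^\top X/n$ and $h(W)=\operatorname{tr}e^{W\odot W}-d$. The NOTEARS problem is
$$
\min_{W\in\mathbb R^{d\times d}}\ \frac1{2n}\|X-XW\|_F^2+\lambda\|W\|_1\quad\text{s.t.}\quad h(W)=0. \tag{2}
$$
Its feasible set is $\bigcup_\pi\mathcal D_\pi$, where $\mathcal D_\pi$ is the space of matrices that are strictly upper triangular in the order $\pi$. The exactly constrained DAGMA problem has the same objective and feasible set, so every statement about (2) covers it too.

On $\mathcal D_\pi$, column $j$ solves the Lasso of $X_j$ on the columns preceding $j$.

**Assumption 2.1.** For every $j$, every $S\subseteq[d]\setminus\{j\}$ and every $\lambda>0$, the Lasso of $X_j$ on $X_S$ has a unique solution, and its active columns are linearly independent.

This holds when $X$ has rank $d$. It also holds almost surely when $X$ has a density [Tibshirani, 2013, Lemmas 2–4], which is the hypothesis of Li et al.

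**Regularization Path.** Under Assumption 2.1, each Lasso path is continuous and each sign pattern occupies an interval of $\lambda$ [Mairal and Yu, 2012, proof of Lemma 2]. On the interval with active set $B$ and signs $\sigma\in\{\pm1\}^B$, the active coefficients are
$$
w^{j,B,\sigma}(\lambda)=G_{BB}^{-1}(G_{Bj}-\lambda\sigma). \tag{3}
$$
A *kink* is a value of $\lambda$ at which the sign pattern is not locally constant. Write $W_\pi(\lambda)$ for the minimizer on $\mathcal D_\pi$.

A feasible $W$ is *stationary* if the objective has nonnegative derivative in every feasible direction. By convexity, this means that $W=W_\pi(\lambda)$ whenever $W\in\mathcal D_\pi$.

**Definition 2.2 (Transition Points and Values).** Let $\mathcal T$ be the set of pairs $(W_\pi(\lambda),\lambda)$, over all orders $\pi$, such that $\lambda$ is a kink of some column of $W_\pi$. Let $\Lambda$ be the set of values $\lambda$ occurring in $\mathcal T$.

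The set $\mathcal T$ contains all sign and topological transitions of Li et al., and it is the set counted in their Appendix L.1. Near a stationary pair outside $\mathcal T$, all compatible paths $W_\pi$ keep the same signs and coincide by (3), so the stationary set is a single affine arc. Our lower bound counts only points with a unique topological order, which are transition points under either definition.

## 3 Path Complexity for NOTEARS and DAGMA

For nonempty $B\not\ni j$ with $G_{BB}$ invertible, define the open interval
$$
I(j,B,\sigma)=\{\lambda>0:\ \sigma_i\,w_i^{j,B,\sigma}(\lambda)>0\text{ for all }i\in B\}.
$$
Let $N(j,B)$ be the number of $\sigma$ for which this interval is nonempty, and set $N(j,B)=0$ if $G_{BB}$ is singular. This count includes every sign pattern that node $j$ can have with parent set $B$, in any order. One such count can be as large as $2^{|B|-1}$. Letting each variable in turn be the response costs only a constant factor more.

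**Theorem 3.1 (Joint Lasso Complexity).** *There is an absolute constant $C_0$ such that, for every $X$ and every $D\subseteq[d]$ with $|D|=k\ge2$,*
$$
\sum_{j\in D}N(j,D\setminus\{j\})\le\gamma_k2^k,\qquad\gamma_k=\min\{k/4,\ C_0\}.
$$

Summing over $D$ shows that, under Assumption 2.1, the $d$ nodewise Lasso paths have at most $C_03^d$ kinks together.

The proof is in Appendix A. It shows that if many responses each realize many patterns, then there are two successive orthogonal projections, each of which changes the sign of most pairwise inner products in some family of vectors. Mantel's theorem gives three vectors whose inner products all change sign both times, and this is impossible.

**Theorem 3.2 (Transition Bounds).** *Under Assumption 2.1,*
$$
|\mathcal T|\le d!\sum_{k=2}^{k^*}\frac{\gamma_k}{k}\,2^k\binom dk\le 3C_0\,(d-1)!\,3^d,
$$
$$
|\Lambda|\le2\sum_{k=2}^{k^*}\gamma_k2^k\binom dk\le\min\{2C_0,\ d/3\}\,3^d .
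$$

The first bound replaces the coefficient $1/4$ in (1) by $\min\{1/4,C_0/k\}$. The second shows that the transition points, although there may be factorially many, lie over only $O(3^d)$ values of $\lambda$. Both orders are optimal.

**Theorem 3.3 (Matching Lower Bounds).** *Let $n\ge d\ge3$. There is a nonempty open set of rank-$d$ matrices $X$ for which both of the following hold.*

1. *The set $\mathcal T$ contains at least $(d-1)!\,3^d/36$ pairs $(W,\lambda)$ in which $W$ is a strict local minimizer of (2) with a unique topological order.*
2. *Some continuous branch of such minimizers has $3^{d-2}$ affine segments.*

## 4 Path Complexity for GOLEM

As in Li et al., we consider the equal-variance objective $f(W)+\lambda_1\|W\|_1$ on $\mathbb R^{d\times d}$, where $\lambda_1,\lambda_2>0$ and
$$
f(W)=\frac d2\log\|X-XW\|_F^2-\log|\det(I-W)|+\lambda_2h(W).
$$
The domain is the set where both logarithms are finite. Stationarity means
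$$
\nabla f(W)+\lambda_1Z=0,\qquad Z\in\partial\|W\|_1. \tag{4}
$$
A stationary point is a *transition point* if some zero entry of $W$ has $|Z_{ij}|=1$, or if the Hessian of $f$ restricted to the support of $W$ is singular. These are the points counted in Theorem 6.1 of Li et al., with their cutoffs removed. At any other stationary point, the implicit function theorem continues the branch with unchanged signs.

For $q\in\{1,2\}$ and an interval $J\subseteq(0,\infty)$, let $\mathcal T_q(J)$ be the set of transition points $(W,\lambda_q)$ with $\lambda_q\in J$ and the other parameter fixed. The following estimate replaces the boundedness assumption.

**Theorem 4.1 (Spectral Confinement).** *At every stationary point, the spectral radius of $W\odot W$ is at most $d^3$.*

Hence the matrix exponential passes through only polynomially many periods in each eigenvalue. This makes a uniform count possible.

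**Theorem 4.2 (Uniform Transition Bound).** *There is an absolute constant $C_1$ such that, for all $X$, $q$, $J$ and every value of the fixed parameter, $\mathcal T_q(J)$ has at most $2^{C_1d^2}$ connected components. The same holds for its intersection with $\{\|W\|_F\le M\}$, for every $M$.*

In particular, whenever the transition set considered by Li et al. is finite, it has at most $2^{C_1d^2}$ points, independently of $n$, $M$ and the parameter range. The quadratic exponent cannot be lowered.

**Theorem 4.3 (Lower Bound for GOLEM).** *For $n\ge d$, there are $\lambda_2>0$, a compact interval $J$ and a nonempty open set of matrices $X$ for which $\mathcal T_1(J)$ has at least $2^{\binom d2-1}$ connected components.*

## 5 Algorithmic Consequences

For (2), a *sweep* of `DAG-flow` moves $\lambda$ monotonically. It follows an affine stationary segment until it reaches a point of $\mathcal T$, and then updates the active set or restarts at the same $\lambda$.

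**Corollary 5.1 (Length of a Sweep).** *Under Assumption 2.1, every sweep records at most $1+\min\{2C_0,d/3\}\,3^d$ segments of positive length, whatever its rules for ties and restarts. For $n\ge d\ge3$, some data and initializations require at least $3^{d-2}$ segments.*

*Proof.* Consecutive segments meet at values in $\Lambda$, and these values are distinct by monotonicity. Theorem 3.2 gives the upper bound. For the lower bound, start on an end segment of the branch in Theorem 3.3(2). Its points have a unique topological order, so the stationary set locally coincides with the branch and the sweep must follow it. ∎

## 6 Discussion

The acyclicity constraint can multiply the number of transition points by a factorial. Yet the worst-case length of a tracked path stays within a constant factor of that of one Lasso regression. The soft penalty of GOLEM admits a much larger transition set, since $2^{\Theta(d^2)}$ dominates $(d-1)!\,3^d$.

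**Limitations & Future Directions.** Our constant $C_0$ is very large, so the gain over (1) for $|\mathcal T|$ is asymptotic. The bound $|\Lambda|\le d\,3^{d-1}$ involves no such constant. The lower bounds require $n\ge d$, and the GOLEM lower bound concerns only the $\lambda_1$-path. Theorem 4.2 counts components and does not itself assert that they are points. The best value of $C_0$ remains open.

## A Proof of Theorem 3.1

We work in a Euclidean space. For $v\ne0$, let $P_v$ be the orthogonal projection onto $v^\perp$. Say that $v$ *reverses* the pair $\{g,g'\}$ if
$$
\langle g,g'\rangle\,\langle P_vg,P_vg'\rangle<0.
$$
This relation is unchanged when $g$ or $g'$ is negated.

### A.1 Part I: Sign Reversals

**Lemma A.1.** *Suppose $v$ reverses all three pairs among $g_1,g_2,g_3$. Then no vector reverses all three pairs among $P_vg_1,P_vg_2,P_vg_3$.*

*Proof.* With $c_i=\langle g_i,v\rangle/\|v\|$, we have $\langle g_i,g_j\rangle=\langle P_vg_i,P_vg_j\rangle+c_ic_j$. A reversed inner product therefore has the sign of $c_ic_j\neq0$ before projection and the opposite sign after it. Since $(c_1c_2)(c_2c_3)(c_3c_1)>0$, the product of the three inner products is positive before a triple reversal and negative after it. A second triple reversal would need this negative product to be positive. ∎

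**Lemma A.2.** *Let $b,e,v,u_1,\dots,u_\ell$ be vectors, with $\ell\ge1$, and put $u=\sum_iu_i$. Suppose four vectors $\nu_{\epsilon\eta}$, indexed by $\epsilon,\eta\in\{\pm1\}$, satisfy*
$$
\nu_{\epsilon\eta}+\epsilon v+\eta u\in b+\mathbb Re,\qquad
\eta\langle u_i,\nu_{\epsilon\eta}\rangle>0\ \text{ for all }i,\qquad
\epsilon\langle v,\nu_{\epsilon\eta}\rangle\ge\eta\langle u,\nu_{\epsilon\eta}\rangle .
$$
*Then $v\ne0$, and $v$ reverses $\{e,u_i\}$ for some $i$.*

*Proof.* Put $\nu_\eta=\frac12(\nu_{+,\eta}-\nu_{-,-\eta})$. For some scalars $\tau_\pm$,
$$
\nu_\eta=\tau_\eta e-v-\eta u,\qquad \eta\langle u_i,\nu_\eta\rangle>0,\qquad \langle v,\nu_\eta\rangle\ge\eta\langle u,\nu_\eta\rangle>0. \tag{5}
$$
In particular $v\neq0$.

Suppose $\tau_+\tau_-\le0$. Then some convex combination $\nu$ of $\nu_+$ and $\nu_-$ equals $-v-\theta u$ with $|\theta|\le1$. By (5), $\langle v,\nu\rangle>0$ and $\langle v,\nu\rangle\ge|\langle u,\nu\rangle|$. Thus $\nu\ne0$, while $-\|\nu\|^2=\langle v+\theta u,\nu\rangle\ge0$. This is a contradiction. Negating $e$ if necessary, we may therefore assume $\tau_\pm>0$.

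For both values of $\eta$,
$$
0<\langle v+\eta u,\nu_\eta\rangle\le\tau_\eta\langle v+\eta u,e\rangle .
$$
Hence $\phi:=\langle v,e\rangle>0$ and $\rho:=\langle u,e\rangle/\phi\in(-1,1)$. Negating all $u_i$ and relabeling $\eta$ if necessary, we may assume $0\le\rho<1$.

Define $Qz=z-\langle v,z\rangle e/\phi$. Then $Qe=0$ and $-Qv=(\|v\|^2/\phi)P_ve$. Applying $Q$ to the identity in (5) gives, for either $\eta$,
$$
\langle u_i,Qu\rangle=\frac{\|v\|^2}{\phi}\,\eta\langle u_i,P_ve\rangle+\frac{\langle v,\nu_\eta\rangle}{\phi}\,\eta\langle u_i,e\rangle-\eta\langle u_i,\nu_\eta\rangle. \tag{6}
$$
Suppose no pair $\{e,u_i\}$ is reversed. For each $i$, we can then choose $\eta$ so that the first two terms on the right of (6) are nonpositive. Thus $\langle u_i,Qu\rangle<0$ for every $i$. Summing gives $\|u\|^2-\rho\langle u,v\rangle<0$. In terms of $y=\rho v-u$, this says $\langle y,u\rangle>0$.

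Since $y\perp e$, (5) also gives
$$
\langle y,u-v\rangle=\langle y,\nu_-\rangle=\rho\langle v,\nu_-\rangle-\langle u,\nu_-\rangle>0 .
$$
But $y=-\rho(u-v)-(1-\rho)u$, so $\|y\|^2<0$, a contradiction. ∎

### A.2 Part II: Few Responses Have Many Patterns

**Proposition A.3.** *Let $g_a,b_a$ $(a\in[m])$ be vectors, and let $K\ge1$ be an integer. Suppose that for each $a$ there is a set $A_a\subseteq\{\pm1\}^m$ with $|A_a|\ge2^{m-K}$ such that every $\sigma\in A_a$ has a vector $\nu_a(\sigma)$ satisfying*
$$
\nu_a(\sigma)+\sum_i\sigma_ig_i\in b_a+\mathbb Rg_a,\qquad \sigma_i\langle g_i,\nu_a(\sigma)\rangle>0\ \text{ for all }i. \tag{7}
$$
*Then $m\le128(16K+24)^7$.*

*Proof.* Put $r=16K+24$, $q=2r^2$ and $s=32r^4$, and suppose $m>128r^7$. Given $a$ and $\sigma\in A_a$, call $\sigma_i\langle g_i,\nu_a(\sigma)\rangle$ the *height* of $i$. Rank the indices by height, breaking ties by index.

**Step 1: choosing three index sets.** Choose disjoint $R,U_1,U_2\subseteq[m]$ of sizes $r,s,s$ uniformly at random, and let $U=U_1\cup U_2$. For $a\in R$ and $\sigma\in A_a$, let $T_k(a,\sigma)$ consist of the $q$ highest indices in $U_k\cup(R\setminus\{a\})$. Define
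$$
A'_a=\{\sigma\in A_a:\ T_1(a,\sigma)\subseteq U_1,\ T_2(a,\sigma)\subseteq U_2\}.
$$
Let $\mu_a$ be the uniform law on $A_a$. Let $\varepsilon_a$ be the sum of $\mu_a(A_a\setminus A_a')$ and the total variation distance between the $U$-marginal of $\mu_a$ and the uniform law on $\{\pm1\}^U$.

Condition on $a\in R$. The triple $(R\setminus\{a\},U_1,U_2)$ is then uniformly distributed in $[m]\setminus\{a\}$. For fixed $\sigma$ and $k$, symmetry shows that $T_k(a,\sigma)$ meets $R$ with probability at most $rq/s$. So the first term of $\varepsilon_a$ has mean at most $2rq/s=1/(8r)$.

For the second term we use Shearer's inequality [Chung et al., 1986]: a random set containing each coordinate with probability $p$ retains, on average, at least a fraction $p$ of the entropy. Under $\mu_a$, the vector $\sigma_{[m]\setminus\{a\}}$ has entropy at least $m-1-K$ bits. Hence
$$
\mathbb E\,[\,2s-H(\sigma_U)\,]\le\frac{2sK}{m-1}.
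$$
By the inequalities of Pinsker and Jensen, the second term has mean at most $\sqrt{sK/(m-1)}\le1/(8r)$. Here we used $K\le r/16$.

We can therefore fix $R,U_1,U_2$ with $\sum_{a\in R}\varepsilon_a\le1/4$. For $w\in\{\pm1\}^U$, put $p_a(w)=\mu_a(\sigma\in A_a',\ \sigma_U=w)$. Then
$$
\sum_w\big(2^{-2s}-p_a(w)\big)_+\le\varepsilon_a,
$$
so $p_a(w)<2^{-2s-1}$ for at most a fraction $2\varepsilon_a$ of all $w$. Thus at least half of all $w$ have $p_a(w)\ge2^{-2s-1}$ for every $a\in R$. For such $w$ and each $a\in R$, a uniformly random extension of $w$ lies in $A'_a$ with probability
$$
p_a(w)\,|A_a|\,2^{2s-m}\ge2^{-K-1}.
$$

**Step 2: finding a common rectangle.** Draw $x^\pm\in\{\pm1\}^{U_1}$, $y^\pm\in\{\pm1\}^{U_2}$ and $z_a\in\{\pm1\}^{[m]\setminus U}$ $(a\in R)$ independently and uniformly. By Step 1,
$$
\Pr\big[(x^+,y^+,z_a)\in A_a'\text{ for all }a\big]\ge2^{-1-r(K+1)}.
$$
The standard box argument, which is two applications of Cauchy–Schwarz, gives
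$$
\Pr\big[(x^\epsilon,y^\delta,z_a)\in A_a'\text{ for all }a,\epsilon,\delta\big]\ge2^{-4-4r(K+1)}=2^{2r-4-r^2/4}.
$$

Given $x^\pm,y^\pm$, let $E_a$ be the set of $z$ such that each of the four corners $\sigma=(x^\epsilon,y^\delta,z)$ has the following properties:

- $\sigma\in A_a'$;
- $x^+$ and $x^-$ differ in at least $r$ coordinates of $T_1(a,\sigma)$;
- $y^+$ and $y^-$ differ in at least $r$ coordinates of $T_2(a,\sigma)$.

Conditionally on one corner $\sigma\in A_a'$, each of these two numbers of differences is $\operatorname{Bin}(q,1/2)$. Since $r\le q/4$, Hoeffding's inequality shows that it is less than $r$ with probability at most $e^{-q/8}\le2^{-r^2/4}$. A union bound over the $8r$ such events gives
$$
\Pr[z_a\in E_a\text{ for all }a]\ge(2^{2r-4}-8r)\,2^{-r^2/4}\ge2^{r-r^2/4}.
$$
Fix $x^\pm,y^\pm$ for which the conditional probability is at least this large. Let $\beta_a$ be the density of $E_a$ in its cube. Independence of the $z_a$ yields
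$$
\sum_{a\in R}\log_2(1/\beta_a)\le r^2/4-r. \tag{8}
$$

Define
$$
v_1=\tfrac12\sum_{i\in U_1}(x_i^+-x_i^-)g_i,\qquad v_2=\tfrac12\sum_{i\in U_2}(y_i^+-y_i^-)g_i.
$$
Let $z\in E_a$ and $\nu=\nu_a(x^\epsilon,y^\delta,z)$. By (7), for a vector $b_a'$ that does not depend on $\epsilon,\delta,z$,
$$
\nu+\epsilon v_1+\delta v_2+\sum_{i\notin U}z_ig_i\in b_a'+\mathbb Rg_a,\qquad z_i\langle g_i,\nu\rangle>0\quad(i\notin U). \tag{9}
$$
The number $\epsilon\langle v_1,\nu\rangle$ is the total height of the coordinates where $x^+$ and $x^-$ differ. At least $r$ of these coordinates are as high as every element of $R\setminus\{a\}$. The same reasoning applies to $v_2$. Therefore
$$
\min\{\epsilon\langle v_1,\nu\rangle,\ \delta\langle v_2,\nu\rangle\}\ \ge\sum_{i\in R\setminus\{a\}}z_i\langle g_i,\nu\rangle>0. \tag{10}
$$

**Step 3: the first reversal.** By (8) the sets $E_a$ are nonempty, so $v_1\neq0$ by (10). Let $N_a$ be the set of $i\in R\setminus\{a\}$ for which $v_1$ does not reverse $\{g_a,g_i\}$.

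Suppose two distinct points $z^\pm\in E_a$ agree outside $N_a$. Apply Lemma A.2 with $e=g_a$, $v=v_1$ and $\nu_{\epsilon\eta}=\nu_a(x^\epsilon,y^+,z^\eta)$, taking $u_i=z_i^+g_i$ for the coordinates where $z^+$ and $z^-$ differ. Its hypotheses follow from (9) and (10). Its conclusion contradicts the definition of $N_a$.

Deleting the coordinates in $N_a$ is therefore injective on $E_a$, so $\beta_a\le2^{-|N_a|}$. Each unreversed pair is counted twice in $\sum_a|N_a|$. By (8), $v_1$ reverses $\{g_a,g_i\}$ for all but at most $\frac12(r^2/4-r)$ unordered pairs $\{a,i\}\subseteq R$.

**Step 4: the second reversal.** Write $P=P_{v_1}$. For $z\in E_a$ and each $\delta$, the two vectors $\nu_a(x^\pm,y^\delta,z)$ have inner products of opposite signs with $v_1$. Let $\bar\nu=\bar\nu_a(\delta,z)$ be their convex combination orthogonal to $v_1$. Take the same combination in (9) and in the inequality for $v_2$ in (10). Applying $P$ and using $P\bar\nu=\bar\nu$, we obtain
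$$
\bar\nu+\delta Pv_2+\sum_{i\notin U}z_iPg_i\in Pb'_a+\mathbb RPg_a,\qquad z_i\langle Pg_i,\bar\nu\rangle>0\quad(i\notin U),
$$
$$
\delta\langle Pv_2,\bar\nu\rangle\ge\sum_{i\in R\setminus\{a\}}z_i\langle Pg_i,\bar\nu\rangle .
$$
The argument of Step 3 now applies with $e=Pg_a$, $v=Pv_2$, $u_i=z_i^+Pg_i$ and $\nu_{\delta\eta}=\bar\nu_a(\delta,z^\eta)$. It shows that $Pv_2$ reverses $\{Pg_a,Pg_i\}$ for all but at most $\frac12(r^2/4-r)$ pairs in $R$.

Hence at least $\binom r2-(r^2/4-r)>r^2/4$ pairs are reversed in both steps. By Mantel's theorem, a graph on $r$ vertices with more than $r^2/4$ edges contains a triangle. This contradicts Lemma A.1. ∎

### A.3 Part III: Returning to the Lasso

*Proof of Theorem 3.1.* If $\lambda\in I(j,B,\sigma)$, then (3) gives $\sigma^\top G_{BB}^{-1}G_{Bj}>\lambda\sigma^\top G_{BB}^{-1}\sigma>0$. So $\sigma$ and $-\sigma$ cannot both be counted, and $N(j,B)\le2^{|B|-1}$. This proves the bound with $k/4$.

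For the constant bound, note that adding a sufficiently small positive multiple of the identity to $G$ keeps every nonempty interval $I(j,B,\sigma)$ nonempty. We may therefore assume $G_{DD}\succ0$. Choose vectors $(g_i)_{i\in D}$ with Gram matrix $G_{DD}^{-1}$.

Let $B=D\setminus\{j\}$ and $\lambda\in I(j,B,\sigma)$. Extend $\sigma$ by $\sigma_j=-1$, and define $\xi\in\mathbb R^D$ by $\xi_B=w^{j,B,\sigma}(\lambda)/\lambda$ and $\xi_j=-1/\lambda$. Then $\operatorname{sign}\xi=\sigma$. By (3), $G_{DD}\xi=te_j-\sigma$ for some real $t$, where $e_j$ is the $j$th coordinate vector. Equivalently,
$$
\xi_i=\Big\langle g_i,\ tg_j-\sum_{l\in D}\sigma_lg_l\Big\rangle\qquad(i\in D).
$$
Thus the extended patterns form a set $A_j\subseteq\{\pm1\}^D$ of size $N(j,D\setminus\{j\})$ that satisfies (7) with $b_j=0$.

For $K\ge1$, let $D_K=\{j:|A_j|\ge2^{k-K}\}$. For each $j\in D_K$, fix the signs outside $D_K$ so that the remaining section of $A_j$ has density at least $2^{-K}$, and absorb the fixed terms into $b_j$. Proposition A.3 gives $|D_K|\le128(16K+24)^7$. If $K\geq1$ is the least integer with $j\in D_K$, then $|A_j|\le2^{k-K+1}$. Consequently
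$$
\sum_{j\in D}|A_j|\le C_02^k,\qquad C_0=256\sum_{K\ge1}2^{-K}(16K+24)^7<\infty. \qquad∎
$$

## B Proof of Theorem 3.2

*Proof.* Consider the Lasso of $X_j$ on $X_S$. Assign to each kink the sign pattern immediately below it in $\lambda$. The kink is the right endpoint of that pattern's interval, so the assignment is injective. The pattern is nonzero, because the interval of the zero pattern is unbounded above. The path therefore has at most $\sum_{\varnothing\ne B\subseteq S}N(j,B)$ kinks.

For $j\in D$, exactly $d!/|D|$ orders place $j$ after the rest of $D$. Also $N(j,B)=0$ when $|B|>n$. Summing over orders and applying Theorem 3.1,
$$
|\mathcal T|\le\sum_{2\le|D|\le k^*}\frac{d!}{|D|}\sum_{j\in D}N(j,D\setminus\{j\})\le d!\sum_{k=2}^{k^*}\frac{\gamma_k}k2^k\binom dk .
$$
The closed form follows from
$$
\sum_{k=2}^d\frac{2^k}k\binom dk\le\sum_{k=0}^d\frac{2^{k+1}}{k+1}\binom dk=\frac{3^{d+1}-1}{d+1}.
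$$

Now let $\lambda_0$ be a kink of a regression with response $j$. On at least one side of $\lambda_0$, the pattern $(B,\sigma)$ differs from the pattern at $\lambda_0$. By continuity, coefficients that are nonzero at $\lambda_0$ keep their signs nearby. Hence some coordinate of $w^{j,B,\sigma}$ vanishes at $\lambda_0$, and $\lambda_0$ is an endpoint of $I(j,B,\sigma)$. This interval does not depend on the order, so
$$
|\Lambda|\le2\sum_{j,B}N(j,B)\le2\sum_{k=2}^{k^*}\gamma_k2^k\binom dk.
$$
Finally, use $\sum_{k=0}^d2^k\binom dk=3^d$ and $\sum_{k=0}^dk2^k\binom dk=2d\,3^{d-1}$. ∎

## C Proof of Theorem 3.3

*Proof.* Let $p=d-1$. Mairal and Yu [2012, Proposition 2 and Theorem 1] construct an invertible $p\times p$ design $X_0$ and a response $y$ whose Lasso path has $(3^p+1)/2$ segments. Their patterns are zero and exactly one member of each nonzero pair $\pm\eta\in\{-1,0,1\}^p$. The $3^{p-1}$ segments with the smallest $\lambda$ all have $\eta_p=1$. Pad $X_0$ and $y$ with zero rows to obtain $n$ rows.

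**Stability.** We claim that all inactive inequalities are strict in the interior of each segment. Suppose the inequality for coordinate $i$ is tight at an interior point of the segment with pattern $\eta$. The residual correlation of coordinate $i$ is affine and lies in $[-\lambda,\lambda]$. It must then equal $\theta\lambda$ throughout the segment, for some $\theta\in\{\pm1\}$. So formula (3) for the pattern $\eta'=\eta+\theta e_i$ has $i$th coordinate identically zero. The same holds for $-\eta'$, whose formula is obtained by negating $\lambda$. Neither $\eta'$ nor $-\eta'$ can occur, a contradiction.

Every pattern therefore persists, in the same sequence, under small perturbations of $(X_0,y)$. No further pattern can appear, since opposite patterns exclude each other. After a small perturbation, we may also assume:

1. $[X_0\ \ y]$ has rank $d$.
2. All least-squares coefficients of a column of $X_0$ on any set of its other columns are nonzero.
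3. No two coordinates of a function (3) with response $y$ vanish at the same $\lambda$.

Each condition holds off the zero set of a nonzero polynomial. For the third, write the function as $a-\lambda b$. The rational function $a_ib_l-a_lb_i$ of the data is nonzero for orthonormal $X_0$ and generic $y$.

**Construction.** By condition 2, there is $\lambda_*>0$ such that every Lasso among the columns of $X_0$ has full support on $(0,\lambda_*]$. Put $X=[X_0\ \ \varepsilon y]$. Scaling the response scales its kinks, so for small $\varepsilon>0$ all kinks of the Lasso of $X_d$ on $X_0$ lie below $\lambda_*$. All these properties persist on a neighborhood of $X$.

Let $\pi$ be an order ending in $l,d$, and let $\lambda<\lambda_*$ be such that $[W_\pi(\lambda)]_{ld}\neq0$. The support of $W_\pi(\lambda)$ contains the Hamiltonian path given by $\pi$, so $\pi$ is its only topological order. Near this matrix the feasible set equals $\mathcal D_\pi$. The matrix is thus a strict local minimizer, and the nearby stationary set is the graph of $W_\pi$.

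**Counting.** Consider the kink at the upper end of the segment with pattern $\eta\ne0$. By condition 3, at least $\|\eta\|_1-1$ coefficients are nonzero there. Each of them can serve as $l$, and each choice of $l$ allows $(p-1)!$ orders. The resulting pairs $(W,\lambda)$ are distinct, because $W$ determines the order and $\lambda$ determines the kink. Their number is at least
$$
(p-1)!\Big(p\,3^{p-1}-\frac{3^p-1}2\Big)\ge\frac{p!\,3^{p-1}}4=\frac{(d-1)!\,3^d}{36}.
$$

For the second assertion, take $\pi=(1,\dots,d)$ and the $3^{p-1}$ segments with the smallest $\lambda$. At a kink between two of them, some coordinate other than $p$ is active on one side and vanishes at the kink. By condition 3, coordinate $p$ does not vanish there. So $[W_\pi(\lambda)]_{pd}\ne0$ along this whole branch, which has $3^{d-2}$ segments. ∎

## D Proof of Theorem 4.1

*Proof.* Put $A=W\odot W$, and write
$$
\kappa=\big[\operatorname{tr}\big((W-I)^\top G(W-I)\big)\big]^{-1},\qquad Y=(I-W)^{-\top},\qquad E=e^A.
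$$
Then
$$
\nabla f(W)=d\kappa\,G(W-I)+Y+2\lambda_2W\odot E^\top. \tag{11}
$$
If $\|W\|_1\le d$, the spectral radius of $A$ is at most $\sum_{i,j}A_{ij}\le d^2$. Assume from now on that $\|W\|_1>d$.

Take the Frobenius inner product of (4) with $W-I$. The first two terms of (11) contribute $d$ and $-d$. Moreover, $\langle Z,W-I\rangle\ge\|W\|_1-d>0$. Hence
$$
2\operatorname{tr}(AE)<\sum_i2W_{ii}E_{ii}\le\sum_i(1+A_{ii})E_{ii}\le\operatorname{tr}E+\operatorname{tr}(AE),
$$
where we used that $A$ and $E$ are entrywise nonnegative. Expanding the exponential gives
$$
\sum_{k\ge2}\frac{k-1}{k!}\operatorname{tr}A^k<d.
$$
Every term is nonnegative, so $\operatorname{tr}A^k\le d\,k!$ for $k\ge2$.

In the digraph weighted by $A$, a simple cycle of length $2\le k\le d$ therefore has weight at most $d\,k!\le d^{2k}$. A loop has weight at most $\sqrt{2d}\le d^2$. A walk of length $L$ decomposes into simple cycles and one simple path, so its weight is at most $c\,d^{2L}$, with $c$ independent of $L$. The entries of $A^L$ are thus at most $c\,d^{3L}$. Gelfand's formula completes the proof. ∎

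## E Proof of Theorem 4.2

A *Pfaffian chain* of order $\ell$ and degree $\alpha$ on $\mathbb R^N$ is a sequence of analytic functions $\psi_1,\dots,\psi_\ell$ such that each partial derivative of $\psi_i$ is a polynomial of degree at most $\alpha$ in $x,\psi_1,\dots,\psi_i$. We use Khovanskii's bound in the following form [Gabrielov and Vorobjov, 2004, Corollary 3.3]. The common zero set of finitely many polynomials of degree at most $\beta$ in $x,\psi_1,\dots,\psi_\ell$ has at most
$$
2^{\ell(\ell-1)/2+1}\,\beta\,(\alpha+2\beta-1)^{N-1}\big((2N-1)(\alpha+\beta)-2N+2\big)^\ell \tag{12}
$$
connected components. For $N=O(d^2)$, $\ell=O(d)$ and bounded $\alpha,\beta$, this is $2^{O(d^2)}$, regardless of the coefficients.

*Proof.* We write the transition set as a union of $2^{O(d^2)}$ projections of such zero sets.

**Polynomial conditions.** Fix the sign pattern of $W$, in one of $3^{d^2}$ ways. Also fix the type of transition: either a specified zero entry has $Z_{ij}^2=1$, or the restricted Hessian is singular. There are at most $d^2+1$ types.

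Treat $W,\lambda_q,Z,\kappa,Y,E$ and two further matrices $V,E'$ as unknowns. Impose
$$
\kappa\operatorname{tr}\big((W-I)^\top G(W-I)\big)=1,\qquad (I-W)^\top Y=I,
$$
together with (4), written using (11). Impose also the chosen signs, the corresponding conditions on $Z$, the condition $\lambda_q\in J$ and, if desired, $\|W\|_F^2\le M^2$. Each inequality $g\ge0$ or $g>0$ becomes an equation $g=\zeta^2$ or $g\zeta^2=1$ in one new unknown.

For the first type of transition, add $Z_{ij}^2=1$ and $V=0$. For the second, require that $\|V\|_F^2=1$, that $V$ vanish off the support of $W$, and that
$$
d\kappa\,GV-2d\kappa^2\langle G(W-I),V\rangle\,G(W-I)+YV^\top Y+2\lambda_2\big(V\odot E^\top+W\odot E'^\top\big)
$$
vanish on the support. This expression is the derivative of (11) along $V$, provided that $E=e^{W\odot W}$ and that $E'$ is the derivative of this exponential along $V$.

**The exponential.** By the block formula for the Fréchet derivative [Higham, 2008, Section 3.2], the last two requirements are equivalent to
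$$
\begin{pmatrix}E&E'\\0&E\end{pmatrix}=e^{\mathcal B},\qquad
\mathcal B=\begin{pmatrix}W\odot W&2W\odot V\\0&W\odot W\end{pmatrix}.
$$
Fix the sizes of the Jordan blocks of $\mathcal B$, in at most $2^{2d}$ ways. By Theorem 4.1, the eigenvalue of each block has modulus at most $d^3$. It can therefore be written as
$$
\mu=a+\mathrm i(\pi k+2\arctan\xi),\qquad a,\xi\in\mathbb R,\quad k\in\mathbb Z,\quad |k|\le d^3 .
$$
Fix these integers too, in at most $(2d^3+1)^{2d}$ ways. Then
$$
e^\mu=(-1)^ke^a(1+\mathrm i\xi)^2(1+\xi^2)^{-1}.
$$
The functions $e^a$, $(1+\xi^2)^{-1}$ and $\arctan\xi$, taken over all blocks, form a Pfaffian chain of order at most $6d$ and degree at most $3$. The entries of the Jordan matrix $\mathcal J$ and of $e^{\mathcal J}$ are polynomials of bounded degree in $a,\xi$ and this chain.

Introduce complex $2d\times2d$ unknowns $S,S'$, and impose the real and imaginary parts of
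$$
SS'=I,\qquad\mathcal B=S\mathcal JS',\qquad\begin{pmatrix}E&E'\\0&E\end{pmatrix}=Se^{\mathcal J}S'.
$$

**Counting.** Every solution of one of these systems projects to a transition point in the prescribed range, and every such transition point arises from some system. There are $2^{O(d^2)}$ systems. Each has $O(d^2)$ real unknowns and bounded degree, so it has $2^{O(d^2)}$ components by (12). Projection does not increase the number of components, and that number is subadditive under unions. ∎

## F Proof of Theorem 4.3

*Proof.* Let $H$ be the symmetric matrix with zero diagonal, with $H_{12}=H_{21}=1$, and with all other entries equal to $3$. For small $\varepsilon>0$, consider the nonempty open set of $X$ with $\|G-I-\varepsilon H\|_F<\varepsilon^2$. Put
$$
\lambda_2=\varepsilon^{-2},\qquad\lambda_1=\varepsilon t,\qquad t\in[1/2,2],\qquad J=[\varepsilon/2,2\varepsilon].
$$
Let $W=\varepsilon V$, where $V$ has zero diagonal and $|V_{ij}|\le3$. In (11) we have $d\kappa=1+O(\varepsilon^2)$ and $Y=I+\varepsilon V^\top+O(\varepsilon^2)$. For $i\ne j$ we also have $E_{ji}=\varepsilon^2V_{ji}^2+O(\varepsilon^4)$. Hence, uniformly in $V$ and $X$ for fixed $d$,
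$$
\varepsilon^{-1}\nabla f(\varepsilon V)_{ij}=V_{ij}+V_{ji}-H_{ij}+2V_{ij}V_{ji}^2+O(\varepsilon). \tag{13}
$$
On the diagonal this is $O(\varepsilon)$, so the diagonal subgradient inequalities hold strictly. Up to an additive constant, the objective divided by $\varepsilon^2$ converges uniformly to
$$
F_t(V)=\sum_{i<j}\Big[\tfrac12(V_{ij}+V_{ji}-H_{ij})^2+V_{ij}^2V_{ji}^2+t\big(|V_{ij}|+|V_{ji}|\big)\Big].
$$
By (13) and closedness of the subdifferential, limits of stationary points as $\varepsilon\to0$ are stationary for $F_t$.

**The limiting problem.** Consider one summand, with variables $(a,b)$ and constant $c=H_{ij}$. Suppose $a<0$ at a stationary point. Then $a+b-c=t-2ab^2\ge t$, so $b>0$. The derivative in $b$ is then $a+b-c+2a^2b+t>0$, a contradiction. By symmetry, $a,b\ge0$.

If $t\ge c$, the only stationary point is $(0,0)$. If $t<c$, the stationary points are the two global minimizers $(c-t,0)$ and $(0,c-t)$, and the point $(a,a)$ with $2a+2a^3=c-t$.

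Orient every pair other than $\{1,2\}$, in one of $2^{\binom d2-1}$ ways. For an orientation $o$, define
$$
\Omega_o=\{V:\ \operatorname{diag}V=0,\ \max_{i,j}|V_{ij}|\le3,\ V_{ij}-V_{ji}\ge\tfrac12\text{ for each arc }i\to j\text{ of }o\}.
$$
These sets are compact and pairwise disjoint. Boundaries below are taken in the space of zero-diagonal matrices. By the classification above, no $F_t$ with $t\in[1/2,2]$ has a stationary point on $\partial\Omega_o$. For sufficiently small $\varepsilon$, GOLEM therefore has the following properties.

1. There is no stationary point in $\partial\Omega_o\times[1/2,2]$. This follows by compactness.
2. At $t=2$, there is a stationary point in $\Omega_o$ with $V_{12}=V_{21}=0$. Indeed, minimizers over $\Omega_o$ converge to the unique minimizer of $F_2$ there, which is interior and has $V_{12}=V_{21}=0$. They are thus stationary. At these two entries (13) tends to $-1\in(-2,2)$, which forces both entries to vanish.
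3. At $t=1/2$, no stationary point in $\Omega_o$ has $V_{12}=V_{21}=0$. At such a point, (13) would equal $-1+O(\varepsilon)\notin[-\frac12,\frac12]$ at entry $(1,2)$.

**A transition in every region.** Let $L$ be the set of $t\in[1/2,2]$ that admit a stationary point in $\Omega_o$ with $V_{12}=V_{21}=0$. This set is closed, contains $2$ and omits $1/2$. If $\Omega_o\times[1/2,2]$ contained no transition point, then property 1 and the implicit function theorem would make $L$ relatively open. That is impossible in a connected interval.

The transition points in $\Omega_o\times[1/2,2]$ thus correspond to a nonempty, relatively closed subset of $\mathcal T_1(J)$. This subset is also relatively open: nearby stationary points have zero diagonal by the strict diagonal inequalities, and they remain in $\Omega_o$ by property 1. Different orientations therefore give different connected components. ∎
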